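# Dominate, Don't Imitate: When Feature Replacement Prevents Information Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-wise feature selection explains a label by naming the few features that determine it for the instance at hand. When a *selector* and a *predictor* are trained together, the selector can instead signal the label through its choice of features. Hide&Seek (Ellinson et al., 2026) aims to stop this leakage by replacing unselected features with random values that imitate the data. In this paper, we determine exactly when replacement by independent noise works. The leakage of sparse models vanishes with their loss, uniformly in the number of features, if and only if every sparse pattern that is rare in the noise is also rare in the data. The proof rests on a new maximal inequality with a sharp constant. Imitating the data is not enough: conditional and marginal replacement can both leak on Gaussian features. Squashing the features and using Cauchy noise repairs Hide&Seek while keeping it end-to-end differentiable. As the penalty vanishes, the optimal masks of the repaired model converge to the ground truth, uniformly over the dimension and over all correlation matrices with eigenvalues bounded below.

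## 1. Introduction and Context

The features that determine an outcome often differ between instances. One patient's diagnosis may rest on a blood test and another's on a scan. Instance-wise feature selection (IWFS) looks for a small set of features for each instance. Such an explanation is useful only if the selected values really do determine the outcome.

**Related Work.** Many IWFS methods train a selector and a predictor under one loss (Lei et al., 2016; Chen et al., 2018; Yoon et al., 2019). Yu et al. (2019) and Jethani et al. (2021) observed that the pair can be accurate while the selected features are irrelevant. Puli et al. (2024) gave a general definition of such encoding.

Existing guarantees change the architecture. Oosterhuis et al. (2024) make the selector sequential, so that it never sees a feature it does not select. Wäldchen et al. (2024) add an adversarial selector and bound the quality of the explanations in terms of its success rate.

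A simpler proposal keeps joint training and conceals the mask. Rong et al. (2022) use imputation for this purpose when evaluating attributions, and Senetaire et al. (2023) train with random imputations that approximate the conditional distribution of the data. Hide&Seek (Ellinson et al., 2026) blends each feature with a draw from its marginal distribution, which also makes the model differentiable. Its authors observe no leakage in experiments. They also argue that leakage is impossible with binary masks and conditional replacement, because the predictor's input $Z$ is then distributed like the data $X$.

**Information Leakage.** That argument treats the selected set as fixed, although it depends on $X$. Moreover, equality of the two distributions does not exclude leakage.

As an example, suppose that it rains on half of all days and that $n$ sensors report the weather. Each errs independently with a small probability $\theta$. The label is a fair bit computed from other features, which are independent of the sensors. The selector keeps one sensor, chosen uniformly among those whose reading equals the label, or among all sensors if there is none. By symmetry, the kept position is uniform and its reading is an independent fair bit. Conditional replacement therefore gives $p(Z)=p(X)$ exactly. Yet the imputed sensors follow the kept one, and for large $n$ their majority equals the label with probability close to $1-\theta$. The model is accurate, and its explanation is a single irrelevant feature.

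This leaves open whether random replacement can guarantee anything in high dimension, where the selector has many irrelevant features with which to build a code.

**Contributions.** We make four contributions.

(1) We give a necessary and sufficient condition for independent replacement noise to prevent leakage uniformly in the dimension (Theorem 3.1). The features may be dependent, and the selector and predictor are arbitrary.

(2) We prove a sharp maximal inequality for product measures (Theorem A.1). It gives leakage bounds whose exponent is arbitrarily close to optimal (Theorem 3.2).

(3) We extend the guarantee to the continuous masks of Hide&Seek, after two small changes to the model (Theorem 4.1), and prove that optimal masks recover the ground truth (Theorem 5.1). To our knowledge, this is the first dimension-free guarantee for a cooperatively trained pair whose selector sees the whole input.

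(4) We show that Hide&Seek and its idealized conditional version have no such guarantee (Proposition 5.2 and Table 1).

Section 2 fixes the setting, Section 3 gives the characterization, and Section 4 describes the model. Section 5 treats the Gaussian benchmarks. The proofs are in the appendices.

*Table 1. Comparison of replacement strategies on Gaussian features with unit variances. In the first three rows, ✓ means that property (b) of Theorem 3.1 holds over the whole class.*

| | Conditional, binary mask | Marginal, binary mask | Hide&Seek | Section 4 |
|---|:-:|:-:|:-:|:-:|
| Independent features | ✓ | ✓ | × | ✓ |
| Equal correlations $\rho\in[0,0.9]$ | × | ✓ | × | ✓ |
| All covariances $\Sigma\succeq 0.1\,I$ | × | × | × | ✓ |
| End-to-end differentiable | × | × | ✓ | ✓ |

## 2. Problem Formulation

Let $X\sim\nu$ take values in a product of $d$ standard Borel spaces. All sets and functions are Borel. A *task* is a function $\eta(x)=P(Y=1\mid X=x)$ for a binary label $Y$. We write $x_T$ for the coordinates in $T$, $\nu_T$ for their law, and $x^{j\leftarrow s}$ for $x$ with coordinate $j$ set to $s$.

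**Selection Mechanism.** A selector reads $X$ and returns a possibly random mask $m\in[0,1]^d$. The selected set is $S=\{j:m_j>1/2\}$. The predictor $g$, with values in $[0,1]$, receives

$$Z=m\odot X+(1-m)\odot\hat X. \tag{1}$$

For a binary mask this means $Z=(X_S,\hat X_{\bar S})$, which makes sense in any feature space.

**Replacement Strategy.** The replacement $\hat X$ is independent of $(X,m)$ and has a product law $\mu=\mu_1\otimes\dots\otimes\mu_d$. We call $(\nu,\mu)$ a *design*. Ablation to fixed values and marginal replacement are special cases. Conditional replacement, which draws $Z$ from $\nu(\cdot\mid X_S)$, is treated separately in Section 5.

### 2.1. Optimization

Up to an additive constant, the penalized cross-entropy is

$$\ell_\lambda=\varepsilon+\lambda\,\mathbb E\|m\|_1,\qquad \varepsilon=\mathbb E\,\mathrm{KL}\big(\eta(X)\,\|\,g(Z)\big), \tag{2}$$

where KL is the divergence between Bernoulli laws. We call $\varepsilon$ the *excess loss*. A selector–predictor pair is *$\lambda$-optimal* if $\ell_\lambda$ is within $\lambda^2$ of its infimum over all pairs with the same type of mask.

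A task has *cost at most $k$* if some binary selector has $\mathbb E|S|\le k$ and $\eta(Z)=\eta(X)$ almost surely. With $g=\eta$, such a selector has zero excess loss.

### 2.2. Measuring Leakage

An explanation fails when another genuine instance shares the selected values and has a different outcome. We therefore define

$$\mathrm{Leak}(S)=\sup_{X'}\ \mathbb E\Big[\,|\eta(X)-\eta(X')|\;\mathbf 1\{X'_S=X_S\}\Big]. \tag{3}$$

The supremum is over all $X'$ with law $\nu$, coupled in any way with $(X,m)$.

For example, let $X^{(j)}$ be $X$ with feature $j$ redrawn given the other features. Then

$$\mathbb E\Big[\,|\eta(X)-\eta(X^{(j)})|\;\mathbf 1\{j\notin S\}\Big]\le \mathrm{Leak}(S). \tag{4}$$

Thus (3) controls the omission of switch features, which is the failure studied by Ellinson et al. (2026). Merging labels cannot increase KL divergence. For a general response, our upper bounds on (3) therefore hold with $\eta(x)=P(Y\in H\mid X=x)$ for every event $H$.

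## 3. When Replacement Prevents Leakage

In this section masks are binary. A *pattern of width $k$* is a set

$$F=\bigcup_{|T|\le k}A_T,$$

where each $A_T$ depends only on the coordinates in $T$. A pattern may involve all $d$ features, but any of its members can be shown to belong to it by displaying $k$ of them. Define

$$\Phi_k(t)=\sup\{\nu(F): F\text{ has width }k,\ \mu(F)\le t\}.$$

Following Le Cam's terminology, we call a class $\mathcal C$ of designs *sparsely contiguous* if $\sup_{\mathcal C}\Phi_k(t)\to0$ as $t\downarrow0$, for every $k$. The dimension may be unbounded over $\mathcal C$.

**Theorem 3.1 (Characterization).** *Let $\mathcal C$ be a class of designs that is closed under appending an independent fair bit to both laws. The following are equivalent.*

*(a) $\mathcal C$ is sparsely contiguous.*

*(b) For all $k,\gamma>0$ there is $\varepsilon_0>0$ such that, for every design in $\mathcal C$ and every task, each pair with $\mathbb E\|m\|_1\le k$ and $\varepsilon\le\varepsilon_0$ has $\mathrm{Leak}(S)\le\gamma$.*

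*(c) For all $k,\gamma>0$ there is $\lambda_0>0$ such that, for every design in $\mathcal C$, every task of cost at most $k$ and every $\lambda\in(0,\lambda_0]$, each $\lambda$-optimal pair has $\mathrm{Leak}(S)\le\gamma$.*

The closure assumption is used only for (c)⇒(a), where it supplies a task to explain. Closing a class in this way does not change whether (a) holds.

There is a simple sufficient condition. We say that $\mu$ *$K$-dominates $\nu$ to order $k$* if $\nu_T\le K^{|T|}\mu_T$ whenever $|T|\le k$. This concerns only low-dimensional marginals, so $\nu$ and $\mu$ may even be mutually singular.

**Theorem 3.2 (Rates).** *For every design, task, pair with excess loss at most $\varepsilon>0$, and integer $k\ge1$,*

$$\mathrm{Leak}(S)\le 2P(|S|>k)+4\varepsilon^{1/4}+\Phi_{2k}\big(10\cdot2^k\varepsilon^{1/8}\big). \tag{5}$$

*If $\mu$ $K$-dominates $\nu$ to order $2k$, then for every $a\in(0,1)$,*

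$$\mathrm{Leak}(S)\le 2P(|S|>k)+\frac{33\,(1+K)^{2k}}{(1-a)^{k+1}}\;\varepsilon^{a/2}. \tag{6}$$

The exponent of $\varepsilon$ cannot exceed $1/2$, and exponential dependence on $k$ is unavoidable (Appendix A.2).

For independent features we also obtain the usual goal of IWFS, $p(y\mid x_S)\approx p(y\mid x)$. Put $\eta_T(x)=P(Y=1\mid X_T=x_T)$ for each fixed $T$.

**Corollary 3.3.** *If $\nu=\mu$, then for every integer $k\ge1$,*

$$\mathbb E|\eta(X)-\eta_S(X)|\le P(|S|>k)+2\sqrt{2^k\,\mathrm{Leak}(S)}.$$

## 4. Proposed Model

Theorem 3.1 asks the noise to cover the data, which favors heavy tails. We keep the networks, the blend (1) and the loss (2) of Hide&Seek, and make two changes.

1. Each feature is first mapped into $[-1,1]$ by $x\mapsto\frac2\pi\arctan x$. This loses no information and does not change (3).
2. The replacement values are independent standard Cauchy variables.

The model is still trained jointly and is still end-to-end differentiable. Continuous masks offer new codes, because a selector can spread a message over many small entries or hide it in the precise value of a large one. The next theorem covers both. Write $S_\tau=\{j:m_j>\tau\}$, so that $S=S_{1/2}$.

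**Theorem 4.1 (Continuous masks).** *Let $k\ge1$ be an integer. Let $\nu$ be a law on $[-1,1]^d$ whose marginals on $t\le2k$ coordinates have densities at most $K^t$, and use standard Cauchy replacement. For every task, every pair with excess loss at most $\varepsilon>0$, and every $\tau\in[1/2,1)$,*

$$\mathrm{Leak}(S_\tau)\le 2P(\|m\|_1>k/2)+C\,\varepsilon^{1/(4k+8)},$$

*where $C=3+e^{2k/(1-\tau)}+10(1+2\pi K)^{2k}(2^k+2k^2)$.*

The bound does not involve $d$, and the method needs no model of the feature distribution.

## 5. Gaussian Benchmarks

### 5.1. Recovering the Ground Truth

Fix $\kappa\in(0,1]$. Let $\mathcal G_\kappa$ be the class of laws $N(0,\Sigma)$, in all dimensions, with unit variances and $\Sigma\succeq\kappa I$. Fix a task $\eta$ that depends only on the first $q$ features. Its *ground truth* is

$$S^\star(x)=\big\{j:\ \eta(x^{j\leftarrow s})\ne\eta(x)\text{ for a set of }s\text{ of positive Lebesgue measure}\big\}.$$

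We call the ground truth *sufficient* if, for almost every $x$, almost every completion of $x_{S^\star(x)}$ has the value $\eta(x)$. This holds for the tasks Syn1–6 used by Ellinson et al. (2026). For those tasks, $S^\star$ agrees almost everywhere with their ground truth, including the switch feature.

**Theorem 5.1 (Recovery).** *Suppose the ground truth of $\eta$ is sufficient. For the model of Section 4,*

$$\lim_{\lambda\downarrow0}\ \sup\ \mathbb E\,\big\|m-\mathbf 1_{S^\star(X)}\big\|_1=0.$$

*The supremum is over all $d\ge q$, all $d$-dimensional laws in $\mathcal G_\kappa$ and all $\lambda$-optimal pairs.*

In particular, the expected numbers of missed features and of false discoveries both tend to zero.

### 5.2. Strategies That Imitate the Data

**Proposition 5.2.** *Marginal replacement is sparsely contiguous over the Gaussian laws with unit variances and equal correlations $\rho\in[0,\rho_0]$, for any $\rho_0<1$.*

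*In contrast, fix $\rho\in(0,1)$ and any task on the first $q$ features. In each setting below there are pairs with $m_1=\dots=m_q=0$ whose excess loss tends to zero as $d\to\infty$.*

*(i) Equal correlations $\rho$, binary masks and conditional replacement, with $|S|\le1$.*

*(ii) Independent pairs of features with correlation $\rho$ within each pair, binary masks and marginal replacement, with $|S|\le2$.*

*(iii) Independent features, continuous masks and marginal replacement, with $\|m\|_1\le1$.*

In these three settings, for fixed $\lambda$ and large $d$, comparison with these pairs shows that every $\lambda$-optimal pair has $\mathbb E|S|\le2+4\lambda$. The task Syn4 has four important features on average, so at least $2-4\lambda$ of them are missed on average. Setting (iii) is Hide&Seek as published. On equally correlated features, the conditional distribution leaks while its marginal approximation is safe.

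## 6. Conclusion

We characterized the independent replacement laws that prevent leakage uniformly in the dimension. The noise must produce the sparse patterns of the data, and it need not resemble the data in any other way. This led to a version of Hide&Seek that recovers the ground truth on Gaussian benchmarks with any number of correlated nuisance features.

The results concern population losses. They do not show that gradient descent finds an optimal pair, and their constants do not certify the penalty weights used in practice. The cost of a task is also measured under $\mu$. If the data lack full support, a dominating noise can therefore require longer explanations than the data alone would.

## A. On Random Replacement and Information Leakage

The argument has three steps. First, an accurate pair can leak only if many instances contain convincing evidence for two different predictions. Second, these instances form a pattern of width $2k$. Third, this pattern is rare under any product law, whatever the predictor. We begin with the inequality behind the third step.

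For a product law $\mu$, write

$$f_T(x)=\int f(x_T,y_{\bar T})\,\mu(dy),\qquad \mu(B\mid x_T)=(\mathbf 1_B)_T(x).$$

These are defined at every $x$.

**Theorem A.1 (Maximal inequality).** *Let $\mu$ be a product probability measure, and let $f>0$ be bounded and bounded away from zero. For every $a\in(0,1)$,*

$$\int\max_{T\subseteq\{1,\dots,d\}}(1-a)^{|T|}\Big(\frac{f}{f_T}\Big)^{a}\,d\mu\le1. \tag{7}$$

*Proof.* We use induction on the coordinates, in the manner of Talagrand (1995). Put $R=(1-a)^{-1/a}$ and $H_df=\min_TR^{|T|}f_T$. The integrand in (7) is $(f/H_df)^a$. The case $d=0$ is trivial.

Write $x=(s,y)$, where $s$ is the first coordinate, and set

$$\bar f(y)=\int f(s,y)\,\mu_1(ds),\qquad h(s,\cdot)=H_{d-1}f(s,\cdot),\qquad \bar h=H_{d-1}\bar f.$$

Splitting on whether $1\in T$ gives $H_df=\min(Rh,\bar h)$. An average of minima is at most the minimum of the averages, so $\int h\,d\mu_1\le\bar h$. Hence $t=f/\bar f$ and $w=h/\bar h$ satisfy, for every $y$,

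$$\int t\,d\mu_1=1,\qquad\int w\,d\mu_1\le1. \tag{8}$$

Let $U=(f/h)^a$ and $V=(\bar f/\bar h)^a$. Then $U=V(t/w)^a$ and

$$(f/H_df)^a=V\max\big\{(1-a)(t/w)^a,\ t^a\big\}.$$

We claim that

$$\max\big\{(1-a)(t/w)^a,\ t^a\big\}\le(1-a)(t/w)^a+a(1-a)\,w+a^2\,t. \tag{9}$$

This is clear for the first entry of the maximum. For the second, the three coefficients on the right sum to one. The corresponding weighted geometric mean is

$$(t/w)^{a(1-a)}\,w^{a(1-a)}\,t^{a^2}=t^a,$$

so the AM–GM inequality applies.

Multiply (9) by $V$, which does not depend on $s$, and use (8). This gives

$$\int(f/H_df)^a\,d\mu\le(1-a)\int U\,d\mu+a\int V\,d\mu.$$

The induction hypothesis, applied to each $f(s,\cdot)$ and to $\bar f$, bounds both integrals on the right by one. □

**Corollary A.2.** *For every set $B$, every $\delta>0$ and every $a\in(0,1)$,*

$$\mu\big\{x\in B:\ \mu(B\mid x_T)\le\delta\text{ for some }|T|\le k\big\}\le(1-a)^{-k}\delta^a.$$

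*Proof.* Apply (7) to $f=\mathbf 1_B+s$ with $s>0$. On the set in question, the integrand is at least $(1-a)^k(\delta+s)^{-a}$. Let $s\downarrow0$. □

**Remark.** A union bound over $T$ would cost a factor of order $d^k$. The base $1-a$ in (7) cannot be replaced by any $b>1-a$. To see this, take $d=1$, and let $f=s$ on a set of measure $p$ and $f=1$ elsewhere. As $s\downarrow0$, the integral tends to at least $(1-p)^{1-a}+bp$, which exceeds one for small $p$.

The next lemma transfers rarity from $\mu$ to $\nu$. It is a second-moment estimate similar to that of Mossel et al. (2022).

**Lemma A.3.** *If $\mu$ $K$-dominates $\nu$ to order $k$, then every bounded $f$ satisfies*

$$\int\max_{|T|\le k}f_T^2\,d\nu\le(1+K)^k\int f^2\,d\mu.$$

*In particular, $\Phi_k(t)\le(1+K)^kt$.*

*Proof.* The components $f^{U}=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f_V$ of the Hoeffding (1948) decomposition are orthogonal in $L^2(\mu)$. Each $f^U$ depends only on $x_U$, and $f_T=\sum_{U\subseteq T}f^U$ pointwise. For $|T|\le k$, Cauchy–Schwarz gives

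$$f_T^2\le\Big(\sum_{U\subseteq T}K^{|U|}\Big)\Big(\sum_{U\subseteq T}K^{-|U|}(f^U)^2\Big)\le(1+K)^k\sum_{|U|\le k}K^{-|U|}(f^U)^2.$$

Integrate against $\nu$, and use domination and orthogonality. For the last claim, take $f=\mathbf 1_F$ and note that $f_T=1$ on $A_T$. □

We state the main reduction in a form that also covers continuous masks.

**Lemma A.4.** *Let $(Q_b)$ be a countable family of probability kernels, where $Q_b(x,\cdot)$ depends only on $x_{T_b}$ and $|T_b|\le k$. Let $S$ be any set determined by $m$, and let $\delta>0$. Assume the following.*

*(H1) For every set $B$, $\mu\{x\in B:Q_b(x,B)\le\delta\text{ for some }b\}\le\omega$.*

*(H2) Outside a set of values of $(X,m)$ of probability at most $p$, there is $b$ with $T_b=S$ and $P(Z\in\cdot\mid X,m)\ge\Gamma^{-1}Q_b(X,\cdot)$.*

*Then for every $r>0$ and every $X'$ as in (3),*

$$P\big(X'_S=X_S,\ |\eta(X)-\eta(X')|\ge3r\big)\le2p+\frac{\Gamma\varepsilon}{r^2\delta}+\Phi_{2k}(10\,\omega). \tag{10}$$

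*Consequently, $\mathrm{Leak}(S)$ is at most $3r$ plus the right side of (10).*

*Proof.* Put $c(z)=\lfloor g(z)/r\rfloor$ and $h(x)=\lfloor\eta(x)/r\rfloor$. For integers $i$, define

$$B_i=\{z:|c(z)-i|\ge2\},\qquad F_i=\{x:Q_b(x,B_i)\le\delta\text{ for some }b\}.$$

An instance in $F_i$ contains convincing evidence for a prediction near $ir$. Each $F_i$ has width $k$. Hence the set of ambiguous instances,

$$A=\bigcup_{|i-i'|\ge3}F_i\cap F_{i'},$$

has width $2k$.

*Ambiguous instances are rare.* Color each integer red independently with probability $1/4$, and let $B=\{z:c(z)\text{ is red}\}$. If $x\in A$, then $x\in F_i$ for some $i$ with $|c(x)-i|\ge2$. With probability $27/256>1/10$, the integer $c(x)$ is red and $i-1,i,i+1$ are not. In that case $x\in B\subseteq B_i$, so $Q_b(x,B)\le\delta$ for some $b$. Averaging (H1) over the coloring gives $\mu(A)\le10\,\omega$. Therefore $\nu(A)\le\Phi_{2k}(10\,\omega)$.

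*Most selections are convincing.* If $Z\in B_{h(X)}$, then $|g(Z)-\eta(X)|>r$. By Pinsker's and Markov's inequalities, this has probability at most $\varepsilon/(2r^2)$. Call $(X,m)$ *good* if it lies outside the exceptional set of (H2) and

$$P(Z\in B_{h(X)}\mid X,m)\le\delta/\Gamma.$$

It fails to be good with probability at most $\beta=p+\Gamma\varepsilon/(2r^2\delta)$.

If $(X,m)$ is good, then $Q_b(X,B_{h(X)})\le\delta$ for some $b$ with $T_b=S$. So every point that agrees with $X$ on $S$ lies in $F_{h(X)}$. In particular $X$ itself does, and the set $G=\{x:x\in F_{h(x)}\}$ has $\nu(G)\ge1-\beta$.

*Leakage forces ambiguity.* Suppose that the event in (10) occurs, that $(X,m)$ is good and that $X'\in G$. Then $X'\in F_{h(X)}\cap F_{h(X')}$ and $|h(X)-h(X')|\ge3$, so $X'\in A$. Since $X'\sim\nu$, the event in (10) has probability at most $2\beta+\nu(A)$. □

### A.1. Proofs for Section 3

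*Proof of Theorem 3.2.* Use the kernels $Q_T(x,\cdot)=\mu(\cdot\mid x_T)$ for $|T|\le k$. Corollary A.2 gives (H1) with $\omega=(1-a)^{-k}\delta^a$. Condition (H2) holds with $\Gamma=1$ and $p=P(|S|>k)$. Taking $a=1/2$ and $r=\delta=\varepsilon^{1/4}$ gives (5).

For (6), take $\delta=\sqrt\varepsilon/r$. By Lemma A.3, the probability in (10) is at most

$$2p+11(1+K)^{2k}(1-a)^{-k}(\sqrt\varepsilon/r)^a.$$

Here we used $\delta\le\delta^a$ when $\delta\le1$, and the bound is trivial when $\delta>1$. Put $r=u/3$ and integrate over $u\in(0,1)$. □

*Proof of Theorem 3.1.*

(a)⇒(b). Apply (5) with an integer $k'\ge4k/\gamma$ in place of $k$. The first term is at most $\gamma/2$ by Markov's inequality. The other terms tend to zero with $\varepsilon$, uniformly over $\mathcal C$.

(b)⇒(c). For a task of cost at most $k$, a $\lambda$-optimal pair has $\varepsilon+\lambda\mathbb E|S|\le\lambda k+\lambda^2$. When $\lambda\le1$, this gives $\mathbb E|S|\le k+1$ and $\varepsilon\le\lambda(k+1)$. Now apply (b).

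(c)⇒(a). Suppose that (a) fails. Then there are $k\ge1$ and $\gamma>0$ such that, for every $t\in(0,1)$, some design has a pattern $F=\bigcup A_T$ of width $k$ with $\mu(F)\le t$ and $\nu(F)\ge\gamma$. Append $2k$ fair bits and let $\eta$ be their parity. This task has cost at most $2k$.

Consider the following pair.

- If the parity is one and the original features lie in $F$, the selector keeps only a set $T$ for which they lie in $A_T$. Otherwise it keeps only the $2k$ bits.
- The predictor outputs $1-t$ if the original coordinates of $Z$ lie in $F$. Otherwise it outputs the parity of the bits of $Z$.

This pair has

$$\mathbb E|S|\le2k-\frac{k\gamma}2,\qquad\varepsilon\le\log\frac1{1-t}+t\log\frac1t.$$

Given any $\lambda\in(0,\gamma/8]$, choose $t$ so that $\varepsilon\le\lambda^2$. Every $\lambda$-optimal pair then has $\mathbb E|S|\le2k-k\gamma/2+2\lambda$. So it omits some fixed bit with probability at least $\gamma/4-\lambda/k\ge\gamma/8$. Let $X'$ be $X$ with that bit flipped. This shows $\mathrm{Leak}(S)\ge\gamma/8$, so (c) fails.

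Finally, we check that appending bits preserves (a). Fixing the appended bits in a pattern of width $k$ leaves a pattern of width $k$. By Markov's inequality, the extended design has modulus at most $\sqrt t+\Phi_k(\sqrt t)$, however many bits are appended. □

*Proof of Corollary 3.3.* Let $L$ be the $\mu$-density of $P(Z\in\cdot\,,\,|S|\le k)$. Summing over the possible values of $S$ shows that it exists and can be taken to be at most $2^d$. By Lemma A.3 with $K=1$,

$$\int L^2d\mu=\mathbb E\big[L_S(X);\,|S|\le k\big]\le2^{k/2}\Big(\int L^2d\mu\Big)^{1/2}.$$

Thus $\int L^2d\mu\le2^k$, and $P(L(Z)>M,\ |S|\le k)\le2^k/M$ for $M\ge1$.

On the event $E=\{L(Z)\le M,\ |S|\le k\}$, set $X'=Z$ with independent probability $1/M$. The resulting sub-probability law is at most $\mu$. So $X'$ can be defined in the remaining cases to have law $\mu$. Hence

$$\mathbb E\big[|\eta(X)-\eta(Z)|;E\big]\le M\,\mathrm{Leak}(S).$$

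By Jensen's inequality, $\mathbb E|\eta(X)-\eta_S(X)|\le P(|S|>k)+2^k/M+M\,\mathrm{Leak}(S)$. Optimize over $M$. □

### A.2. Sharpness of the Rates

Both examples have $\nu=\mu$.

*The exponent.* Let $X_1\sim\mathrm{Bernoulli}(p)$, let $X_2$ be a fair bit, and let $\eta=x_1x_2$. Keep nothing at $x=(1,0)$ and keep only feature 1 elsewhere. With $g(z)=z_1/(1+p)$, the excess loss is

$$\tfrac p2\log(1+p)+\tfrac{p^2}2\log(1+1/p)=O\big(p^2\log(1/p)\big).$$

Flipping $X_2$ shows that $\mathrm{Leak}(S)\ge p$. So no exponent above $1/2$ is possible in (6).

*The dependence on $k$.* Take fair bits $X_0,\dots,X_k$ and $\eta=x_0$. Keep the features $j\ge1$ with $X_j=X_0$. Each of $Z_1,\dots,Z_k$ then equals $X_0$ independently with probability $3/4$. Their majority errs with probability at most $e^{-k/8}$. Predicting it with confidence $1-e^{-k/8}$ gives $\varepsilon=e^{-\Omega(k)}$, while flipping $X_0$ shows that $\mathrm{Leak}(S)=1$.

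### A.3. Comparison to Wäldchen et al. (2024)

Wäldchen et al. (2024) consider an accurate predictor that an optimal adversarial selector can rarely fool. They show that the selected features then determine the class once a small set of instances is discarded. The last step of Lemma A.4 uses the same idea.

In their setting, resistance to the adversary is a hypothesis, which must be trained for and then measured. Here it is a consequence of Theorem A.1. Under dominating noise, *every* predictor has the property that few instances contain highly convincing evidence for two different outputs. This is why cooperative training is enough.

## B. Continuous Masks

In this section each $\mu_j$ is standard Cauchy. A mask entry close to one reveals a short interval around a feature. We therefore extend Corollary A.2 from points to intervals. The method of enlarging a set one direction at a time comes from Solyanik estimates (Hagelstein and Parissis, 2014). We make it dimension-free by counting pivotal coordinates, as in the sensitivity bound for narrow DNFs (Boppana, 1997).

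A *dyadic interval of level $n\ge0$* has the form $[i2^{-n},(i+1)2^{-n})$. Let $b=(T,(n_j)_{j\in T})$, where $|T|\le k$ and $n_j\in\{0,1,\dots,\infty\}$. Define $Q_b(x,\cdot)$ to be the product law whose $j$th factor is:

- $\mu_j$, if $j\notin T$;
- $\mu_j$ conditioned on the dyadic interval of level $n_j$ that contains $x_j$, if $n_j<\infty$;
- the point mass at $x_j$, if $n_j=\infty$.

**Lemma B.1.** *These kernels satisfy (H1) with $\omega=(2^k+2k^2)\,\delta^{1/(k+2)}$.*

*Proof.* Put $\theta=\delta^{1/(k+2)}$. We may assume $\theta\le1/2$, since otherwise $\omega>1$.

For a set $E$, let $E^+$ consist of $E$ and all points $x$ for which some $j$ and some dyadic interval $I\ni x_j$ satisfy

$$\mu_j\big(\{s:x^{j\leftarrow s}\notin E\}\mid I\big)\le\theta. \tag{11}$$

This operation is monotone in $E$. If $E$ depends only on the coordinates in $T$, then so does $E^+$. Write $E^{(i)}$ for its $i$th iterate.

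*Step 1: a pattern $F$ of width $k$ has $\mu(F^+\setminus F)\le2k\theta$.*

Fix $j$ and a line in direction $j$. The maximal dyadic intervals on this line that satisfy (11) for $F$ are disjoint. Each has $\mu_j(I\setminus F)\le2\theta\,\mu_j(I\cap F)$. If the line meets $F^c$ in a null set, then the points added on it form a null set.

So the points added in direction $j$ have measure at most $2\theta\mu(P_j)$, where $P_j$ is the set of $x\in F$ whose line in direction $j$ meets $F^c$ in positive measure. A point of $A_T$ can lie in $P_j$ only if $j\in T$. Hence $\sum_j\mu(P_j)\le k$.

*Step 2: if $E$ depends only on $T_b$ and $Q_b(x,E^c)<\theta^k$, then $x\in E^{(k)}$.*

Suppose that $n_j<\infty$, and let $b'$ be $b$ with $n_j$ replaced by $\infty$. Let $I$ be the interval of level $n_j$ that contains $x_j$. Then $Q_b(x,E^c)$ is the average over $y\sim Q_{b'}(x,\cdot)$ of

$$\mu_j\big(\{s:y^{j\leftarrow s}\notin E\}\mid I\big).$$

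Since $y_j=x_j\in I$, this quantity exceeds $\theta$ whenever $y\notin E^+$. Therefore

$$Q_{b'}\big(x,(E^+)^c\big)\le Q_b(x,E^c)/\theta.$$

After at most $k$ repetitions, all levels are infinite and the complement of $E^{(k)}$ has measure less than one. That set depends only on $T_b$, and these coordinates now equal those of $x$. So $x\in E^{(k)}$.

*Step 3: conclusion.*

Given $B$, let

$$A_T=\{x:\mu(B\mid x_T)\le\theta^2\},\qquad F_i=\bigcup_{|T|\le k}A_T^{(i)}.$$

Each $F_i$ has width $k$, and $F_{i+1}\subseteq F_i^+$.

Suppose that $Q_b(x,B)\le\delta$, and write $T=T_b$. Since $Q_b(x,B)=\int\mu(B\mid y_T)\,Q_b(x,dy)$, we have $Q_b(x,A_T^c)<\theta^k$. Step 2 gives $x\in F_k$. By Step 1 and Corollary A.2 with $a=1/2$,

$$\mu(B\cap F_k)\le\mu(B\cap F_0)+2k^2\theta\le(2^k+2k^2)\,\theta.\qquad\square$$

*Proof of Theorem 4.1.* We verify (H2) one coordinate at a time. Given $X_j=x\in[-1,1]$ and $m_j<1$, put $w=1-m_j$. Then $Z_j$ has density

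$$\psi(z)=\frac{w}{\pi\,\big(w^2+(z-m_jx)^2\big)}.$$

*Small entries.* Let $m_j\le\tau$. We use the stability of the Cauchy law under shifts and dilations, which is familiar from differential privacy (Nissim et al., 2007). The vector $(w,z-m_jx)=(1,z)-m_j(1,x)$ has length at most $(1+\sqrt2m_j)\sqrt{1+z^2}$. So the ratio of $\psi$ to the standard Cauchy density is at least

$$\frac{1-m_j}{(1+\sqrt2m_j)^2}\ge\exp\Big(-\frac{m_j}{1-\tau}-3m_j\Big)\ge e^{-4m_j/(1-\tau)}.$$

*Large entries.* Let $\tau<m_j<1$. Take the dyadic interval $I\ni x$ of length $l\in(w/2,w]$. On $I$ we have $|z-m_jx|\le2w$, so

$$\psi\ge\frac1{5\pi w}\ge\frac1{10\pi l}.$$

The Cauchy log-density is 1-Lipschitz, so $\mu_j(\cdot\mid I)$ has density at most $e^{1/2}/l$. Now $10\pi e^{1/2}<e^4$ and $m_j\ge1-\tau$. Hence the law of $Z_j$ is at least $e^{-4m_j/(1-\tau)}\mu_j(\cdot\mid I)$. If $m_j=1$, we take $n_j=\infty$ and lose nothing.

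On the event $\|m\|_1\le k/2$ we have $|S_\tau|\le k$. Multiplying over the coordinates gives (H2) for $S_\tau$, with

$$\Gamma=e^{2k/(1-\tau)},\qquad p=P(\|m\|_1>k/2).$$

The Cauchy density is at least $1/(2\pi)$ on $[-1,1]$. So $\mu$ dominates $\nu$ to order $2k$ with constant $2\pi K$. For $\varepsilon\le1$, apply Lemmas A.3, A.4 and B.1 with $r=\delta=\varepsilon^{1/4}$. For $\varepsilon>1$ the claim is trivial. □

## C. Gaussian Features

### C.1. Proof of Theorem 5.1

*Domination.* Under a law in $\mathcal G_\kappa$, the covariance of any $t$ features has eigenvalues in $[\kappa,t]$. Their density is therefore at most $(2\pi\kappa)^{-t/2}e^{-|x|^2/(2t)}$. Since $1+u\le2t\,e^{u/(2t)}$ for $u\ge0$, this is at most

$$\big(t\sqrt{2\pi/\kappa}\big)^t\prod_{j=1}^t\frac1{\pi(1+x_j^2)}. \tag{12}$$

Squashing maps the Cauchy law to the uniform law on $(-1,1)$. So Theorem 4.1 applies for every $k$, with $K=k\sqrt{2\pi/\kappa}$.

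*Leakage vanishes.* Consider the mask $\mathbf 1_{S^\star}$ and the predictor

$$g(z)=\eta\big(\tan(\pi z_1/2),\dots,\tan(\pi z_q/2)\big),$$

defined arbitrarily at the poles. The tangent restores each kept feature, and it maps each replacement value to a variable with a density. The ground truth is sufficient, so this pair has zero excess loss. For $\lambda\le1$, every $\lambda$-optimal pair therefore satisfies

$$\varepsilon\le\lambda(q+1),\qquad\mathbb E\|m\|_1\le\mathbb E|S^\star|+\lambda\le q+1. \tag{13}$$

Theorem 4.1 gives

$$\mathrm{Leak}(S_\tau)\le\frac{4(q+1)}k+C\big(\lambda(q+1)\big)^{1/(4k+8)}.$$

Let $\lambda\downarrow0$ and then $k\to\infty$. For each $\tau$, this shows that $\mathrm{Leak}(S_\tau)\to0$ uniformly.

*Important features are kept.* For $j\le q$, put

$$I_j(x)=\int|\eta(x)-\eta(x^{j\leftarrow s})|\,e^{-s^2/\kappa}\,ds.$$

Then $j\in S^\star(x)$ exactly when $I_j(x)>0$.

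Given the other features, $X_j$ has law $N(b,\sigma^2)$, with $\kappa\le\sigma^2\le1$ and $\mathbb Eb^2\le1$. Its density at $s$ is at least $(2\pi)^{-1/2}e^{-b^2/\kappa}e^{-s^2/\kappa}$. By (4),

$$\mathbb E\big[e^{-b^2/\kappa}I_j(X);\ m_j\le\tau\big]\le\sqrt{2\pi}\,\mathrm{Leak}(S_\tau).$$

Fix $L>0$, and treat the events $|b|>L$ and $I_j(X)<1/L$ separately. This gives

$$P(j\in S^\star,\ m_j\le\tau)\le L^{-2}+P\big(0<I_j(X)<1/L\big)+\sqrt{2\pi}\,Le^{L^2/\kappa}\,\mathrm{Leak}(S_\tau).$$

The function $I_j$ depends only on the first $q$ features. By (12) with $t=q$, the middle term tends to zero as $L\to\infty$, uniformly over $\mathcal G_\kappa$. So the left side tends to zero uniformly as $\lambda\downarrow0$. This holds for every $\tau<1$, and therefore

$$\alpha:=\mathbb E\sum_{j\in S^\star}(1-m_j)\to0$$

uniformly.

*Other features are dropped.* By (13),

$$\mathbb E\|m-\mathbf 1_{S^\star}\|_1=\mathbb E\|m\|_1-\mathbb E|S^\star|+2\alpha\le\lambda+2\alpha.\qquad\square$$

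### C.2. Proof of Proposition 5.2

For equal correlations, write $X_j=\sqrt\rho\,W+\sqrt{1-\rho}\,\xi_j$ with independent standard Gaussian variables. Given $W=w$, the features are independent. Maximizing the density ratio shows that each has density at most $(1-\rho)^{-1/2}e^{w^2/2}$ with respect to $N(0,1)$. Applying Lemma A.3 conditionally on $W$ gives, for every $s>0$,

$$\Phi_k(t)\le P(|W|>s)+\big(1+(1-\rho_0)^{-1/2}e^{s^2/2}\big)^kt.$$

This proves the first claim.

For the remaining claims, fix an integer $N\ge2$. Let $i\in\{1,\dots,N\}$ be the index for which $v_i=(i-\frac12)/N$ is nearest to $\eta(X)$. Then

$$\mathrm{KL}(\eta(X)\|v_i)\le\frac{(\eta(X)-v_i)^2}{v_i(1-v_i)}\le\frac1N.$$

Any other grid value has divergence at most $\log(2N)$. It therefore suffices to show that, for every $N$, the selector can transmit $i$ with arbitrarily small error probability once $d$ is large. Each scheme below uses only features beyond the first $q$, and keeps nothing if its search fails.

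*(i)* Fix a large $L$, and keep one feature whose value $v$ lies in $[Li,Li+1]$. Such a feature exists with probability tending to one as $d\to\infty$.

After conditional replacement, the average of the coordinates of $Z$ is Gaussian. Its variance is at most one, and its mean is $\rho_dv$, where $\rho_d=(1+(d-1)\rho)/d\ge\rho$. The predictor divides this average by $\rho_dL$ and rounds. The rounding error probability tends to zero as $L\to\infty$, uniformly in $d$.

*(ii)* Form $N$ groups of $n$ pairs. Call a pair *marked* if its sum, divided by $\sqrt2$, exceeds $\sqrt{(2+\rho)\log n}$.

In the data, this statistic has variance $1+\rho$. So a pair is marked with probability $n^{-(2+\rho)/(2+2\rho)+o(1)}$, and group $i$ contains a marked pair with probability tending to one. The selector keeps one such pair.

In the noise, the statistic has variance one. The probability that any replaced pair is marked is at most $Nn^{-\rho/2}$. The predictor reports the group in which it sees a marked pair.

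*(iii)* Let $\phi$ be the standard Gaussian law. Fix a large $s$, put $L=s^3$, and define

$$J=[L,\,L+wL],\qquad I=[L-ws,\,L+ws].$$

Choose $w>0$ so small that the Gaussian density varies by a factor of at most two on $I\cup J$. Then $\phi(I)\le4\phi(J)/s^2$. Form $N$ groups of $n=\lceil s/\phi(J)\rceil$ features.

With probability at least $1-e^{-s}$, group $i$ has a feature with a value $x\in J$. Give this feature the mask entry $L/x$, which lies in $[1-w,1]$, and give all others the entry zero. The blended value is $L+(1-L/x)\hat X_j$. It lies in $I$ whenever $|\hat X_j|\le s$.

The probability that any other feature of the $N$ groups lands in $I$ is at most $Nn\phi(I)\le8N/s$. The predictor reports the group in which it sees a value in $I$. Its error probability tends to zero as $s\to\infty$. □
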